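# Minimax Regret of Average Reward Reinforcement Learning with a General Actor and a Linear Critic under Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward reinforcement learning from a single trajectory, with an arbitrary actor class $\Pi$ and a critic that is linear in $m$ state features. Known $\sqrt T$-type guarantees for actor-critic methods impose approximation and conditioning requirements on every policy in the class. We require only that the actor can represent an optimal policy and that the critic can represent the optimal value function. For $A$ actions and an optimal value function of span at most $B$, our algorithm has leading-order regret $\tilde{\mathcal O}\big(m^{\mathcal O(A)}\sqrt{BT\log|\Pi|}\big)$ on any state space. It needs no ergodicity, coverage, Bellman completeness, Fisher non-degeneracy or simulator. A lower bound shows that the dependence on $T$, $B$ and $\log|\Pi|$ is optimal up to logarithmic factors. The remaining factor is $m^{\Theta(A)}$ for $3\le A\le\sqrt m$ and $2^{\Theta(m)}$ for $m\le A\le 2^m$. The main tool is a geometric inequality for a critic extrapolated beyond the current candidates. The results are statistical, and the algorithm does not run in polynomial time.

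## 1 Introduction

In average-reward Reinforcement Learning (RL), an agent acts in a Markov Decision Process (MDP) that is never reset, and it is judged by its long-run reward. On large state spaces, a standard design has two components. The actor is a parameterized policy, and the critic approximates a state-value function by a linear combination of features. The Temporal Difference (TD) errors of the critic tell the actor how to change.

Ganesh, Mondal and Aggarwal (2025) proved a global convergence rate of $\tilde{\mathcal O}(t_{\rm mix}^3/\sqrt T)$ for this design, where $t_{\rm mix}$ is the mixing time. Their rate is independent of the number of states. However, their assumptions concern every policy in the class. Each policy must mix, excite the critic features and have a non-degenerate Fisher matrix. Its value must be nearly linear, and its advantage must be nearly linear in its score.

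These conditions are restrictive. Naskar et al. (2026) show that the Fisher and advantage conditions, imposed on the whole parameter space, already place the initial policy within the error floor of the guarantee. They propose different conditions, which are again imposed at every parameter.

The most basic requirement on an actor and a critic is *realizability*: they should be able to represent the solution. For a linear optimal value function, the main positive result is TensorPlan (Weisz et al., 2021). It uses $\mathrm{poly}((m\tau/\varepsilon)^A)$ queries for horizon $\tau$ and accuracy $\varepsilon$, and it needs a simulator that can try every action repeatedly from the same state. We therefore ask:

> *Is realizability alone enough for $\tilde{\mathcal O}(\sqrt T)$ regret on a single trajectory? If so, what is the minimax regret?*

| Algorithm | Simulator? | What must be representable | Further conditions | Guarantee |
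|---|---|---|---|---|
| MLMC-NAC (Ganesh et al., 2025) | No | Value and advantage of every $\pi_\theta$ | Ergodicity, conditioning | Gap $\tilde{\mathcal O}(t_{\rm mix}^3/\sqrt T)$ |
| NAC-B (Ganesh and Aggarwal, 2025) | No | Value and advantage of every $\pi_\theta$ | Unichain, conditioning | Regret $\tilde{\mathcal O}(\sqrt T)$ |
| TensorPlan (Weisz et al., 2021) | Yes | $V^*$ | Finite horizon or discounting | $\mathrm{poly}((m\tau/\varepsilon)^A)$ queries |
| **Algorithm 1** | **No** | $\pi^*$ and $V^*$ | Bounded span | Regret $\tilde{\mathcal O}(m^{\mathcal O(A)}\sqrt{BT\log\lvert\Pi\rvert})$ |
| **Lower bound** ($3\le A\le\sqrt m$) | No | $\pi^*$ and $V^*$ | Bounded span | Regret $\Omega(m^{A/12}\sqrt{BT\log\lvert\Pi\rvert})$ |

*Table 1: Guarantees with a linear state-value critic. Approximation errors and lower-order terms are omitted.*

**Our Contribution:** We show that realizability is enough, and we determine the minimax regret up to logarithmic factors and the constant in one exponent.

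- Theorem 1 gives the regret bound for our Extrapolated Actor-Critic (EAC) algorithm. Neither the horizon nor the accuracy is raised to a power that depends on $A$. Approximation errors enter linearly and need not be known. If the span is also unknown, $\sqrt B$ becomes $B$.
- Theorem 2 gives a lower bound in which the costs of the critic, the actor and the span multiply. Corollary 1 combines the two bounds.
- Theorem 3 is the main technical step. For every finite distribution over critics, it finds one extrapolated critic whose Bellman residual at every state is bounded by a fixed multiple of the mean absolute residual.
- Lemma 1 turns this inequality into an action rule that does not use the transition kernel. No state has to be visited twice.

**Related works:** Three lines of research are relevant.

**Average reward RL with policy gradients:** Bai et al. (2024) gave regret bounds for general parameterizations. Work following Ganesh et al. (2025) treats unichain MDPs (Ganesh and Aggarwal, 2025), neural critics (Naskar and Aggarwal, 2026), sharper analyses of mirror descent (Arda and Eryilmaz, 2026), and alternatives to Fisher non-degeneracy (Naskar et al., 2026). These methods are computationally cheap, but their analyses rely on evaluating the intermediate policies.

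**Online RL with function approximation:** In the tabular case, the optimal regret scales as the square root of the span (Zhang and Ji, 2019; Zamir et al., 2026). Results for large state spaces add structure to realizability. Examples are linear transitions (Wei et al., 2021), completeness with a bounded eluder-type coefficient (He et al., 2024), low Bellman rank (Jiang et al., 2017), and joint linearity of $Q^*$ and $V^*$ (Du et al., 2021). We assume none of these.

**Realizability with a simulator:** TensorPlan is the closest earlier work. It needs no actor class, and it competes with any deterministic policy whose value is linear. We borrow its idea of multiplying the Bellman residuals of all actions. Used directly, this product controls the smallest residual only through an $A$-th root, and our extrapolation removes that loss. Exponential planning lower bounds for growing $A$ appear in Weisz et al. (2021, 2022), and our hard instance builds on the navigation example of the former. Amortila et al. (2022) and Mhammedi et al. (2024) combine resets with expert advice and with coverability, respectively.

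## 2 Setup

Consider an MDP $\mathcal M=(\mathcal S,\mathcal A,r,P,\rho)$. The state space $\mathcal S$ is any measurable space, the action space is $\mathcal A=\{1,\dots,A\}$ with $A\ge2$, and $r$ takes values in $[0,1]$. The agent knows neither $r$ nor $P$. Starting from $s_0\sim\rho$, it chooses $a_t$, receives $r_t=r(s_t,a_t)$, and observes $s_{t+1}\sim P(\cdot|s_t,a_t)$.

We write $PV(s,a)=\int V(s')P(ds'|s,a)$ and $\mathrm{sp}(V)=\sup V-\inf V$.

**Assumption 1.** There are a number $J^*$ and a bounded measurable function $V^*$ such that
$$J^*+V^*(s)=\max_{a}\{r(s,a)+PV^*(s,a)\}\qquad\forall s\in\mathcal S .$$

This holds, for example, in every finite weakly communicating MDP. The number $J^*\in[0,1]$ is the optimal average reward. We fix $B\ge\max\{1,\mathrm{sp}(V^*)\}$ and define the gap and the regret by
$$g(s,a)=J^*+V^*(s)-r(s,a)-PV^*(s,a)\ge0,\qquad \mathrm{Reg}_T=\sum_{t=0}^{T-1}(J^*-r_t).$$

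The actor class $\Pi$ is a known finite set of possibly randomized policies. Continuous parameterizations are treated in Section 4.

The critic uses a known bounded measurable feature map $\phi:\mathcal S\to\mathbb R^m$, where $m\ge1$. After redundant features are removed, no nonzero combination of them is constant. Hence $\|\zeta\|:=\mathrm{sp}(\zeta^\top\phi)$ is a norm. A *critic* is a pair $\xi=(\eta,\zeta)\in\mathbb R^{m+1}$, and its TD error is
$$\delta_t(\xi)=r_t-\eta+\zeta^\top[\phi(s_{t+1})-\phi(s_t)].$$
This is an affine function of $\xi$.

## 3 Proposed Algorithm

EAC takes a horizon $T\ge2$ and an integer epoch length $H\le T$. Its constants are
$$C_0=\min\big\{(2(m+2)^2)^A,\ 20^{m+2}\big\},\qquad C=AC_0,\qquad \beta=\frac1{22mH},$$
$$\iota=\log(4T^2),\qquad \Lambda=\log|\Pi|+(m+2)\iota,\qquad K=\lceil44mC\Lambda\rceil,\qquad R=KH .$$

The outer loop searches for $J^*$ by testing intervals $[u-\Delta,u]$. It stops after $T$ steps, possibly in the middle of a test.

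> **Algorithm 1: Extrapolated Actor-Critic (EAC)**
>
> 1. Set $(u,\Delta,i)\gets(1,1,0)$.
> 2. Run $\mathrm{Test}(u,\Delta)$.
> 3. If it accepts, set $\Delta\gets\Delta/2$ and $i\gets0$. Otherwise, set $u\gets u-\Delta$ and $i\gets i+1$.
> 4. If $i=18$ or $u=0$, go to line 1. Otherwise, go to line 2.

In every call, $u$ is a positive multiple of $\Delta$, so $[u-\Delta,u]\subseteq[0,1]$.

**Hypotheses:** A test keeps weights on actor-critic pairs $h=(\pi_h,\xi_h)$, where $\xi_h=(\eta_h,\zeta_h)$. They range over
$$\mathcal H=\Pi\times\{u-j\Delta/H:\ j=0,\dots,H\}\times\mathcal N .$$
Here $\mathcal N$ is a maximal $1/H$-separated subset of $\{\zeta:\|\zeta\|\le\Delta H\}$. Comparing volumes gives $|\mathcal N|\le(3H^2)^m$, and therefore
$$\log|\mathcal H|+\iota\le\Lambda. \tag{1}$$

**Action selection via a reference critic:** Let $p$ be a distribution on $\mathcal H$. Let $Q$ be the convex hull of the critics in its support, and write $2Q-Q=\{2\xi-\xi':\xi,\xi'\in Q\}$.

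**Definition 1.** A point $\tilde\xi\in2Q-Q$ is a *reference critic* for $p$ if, for every state $s$, there are an action $a$ and coefficients $(c(h))_{h\in\mathcal H}$ such that
$$-1\le c(h)\le\pi_h(a|s)\quad\forall h,\qquad C\sum_hp(h)c(h)\,(1,\xi_h)=(1,\tilde\xi). \tag{2}$$

Lemma 1 shows that a reference critic always exists. For each action, (2) is a linear feasibility problem that involves neither $r$ nor $P$. All choices below are made by fixed measurable rules, and $\mathrm{clip}$ denotes projection onto $[-\frac12,\frac12]$.

> **Algorithm 2: $\mathrm{Test}(u,\Delta)$**
>
> Set $W(h)\gets1$ for all $h\in\mathcal H$, and set $Z\gets\{\zeta:\|\zeta\|\le H\}$. For epochs $k=1,\dots,K/\Delta$:
>
> 1. Let $p\propto W$, and choose a reference critic $\tilde\xi$ for $p$.
> 2. For $H$ steps, find $(a_t,c_t)$ satisfying (2) at $s_t$, and play $a_t$.
> 3. For each $h$, compute the epoch sums
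> $$X(h)=\sum_tc_t(h)\delta_t(\xi_h),\qquad y(h)=\sum_tc_t(h)[\phi(s_{t+1})-\phi(s_t)].$$
> 4. Set $W(h)\gets W(h)\,e^{\beta H\Delta/C}\big(1+\mathrm{clip}(\beta X(h))\big)$ for each $h$.
> 5. If $|\zeta^\top y(h)|>10mH$ for some $\zeta\in Z$ and $h\in\mathcal H$, make a *cut*. For one such $h$, set $Z\gets Z\cap\{\zeta:|\zeta^\top y(h)|\le5H\}$. Then set $W(h')\gets0$ for every $h'$ with $\zeta_{h'}\notin Z$.
> 6. If $\sum_hW(h)<e^{-\iota}$, stop and **reject**.
>
> If no epoch rejects, **accept**.

The two parts of (2) have different roles. The equality writes the TD error of $\tilde\xi$ as a weighted sum of the TD errors of the hypotheses. Since the former telescopes over an epoch, low rewards force the total weight down.

The inequalities protect a correct hypothesis. Its expected TD error is never positive, and it is zero on the actions that its own actor takes. So none of the allowed coefficients can hurt it in expectation.

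The cuts discard critics whose weighted increments are too large to come from $V^*$. This permits the long epochs needed for the optimal factor $\sqrt B$. Line 4 is a version of the Prod update of Cesa-Bianchi et al. (2007).

## 4 Main Results

We measure realizability by two errors.

**Definition 2.** The critic and actor errors are
$$\epsilon_{\rm app}=\min_{\zeta}\ \mathrm{sp}(V^*-\zeta^\top\phi),\qquad \epsilon_{\rm act}=\min_{\pi\in\Pi}\ \sup_s\sum_a\pi(a|s)g(s,a).$$
We write $\epsilon=\epsilon_{\rm app}+\epsilon_{\rm act}$ and call the problem *realizable* if $\epsilon=0$.

**Comments on Definition 2:** Realizability says that $V^*$ is linear up to a constant and that one policy in $\Pi$ is greedy for it. The other policies may have nonlinear values and may fail to mix. The function $Q^*$ need not be linear. Our errors concern a single solution but are uniform over states. Those of Ganesh et al. (2025) concern every policy but are mean-square errors. Neither pair of errors bounds the other in general.

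**Theorem 1.** *Let Assumption 1 hold and let $56B\Lambda\le H\le T$. With probability at least $1-1/T$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T=\mathcal O\Big(C\log T\,\Big[m\Lambda H+\frac{BT}{H}+\epsilon T\Big]\Big),$$
*where $\mathcal O$ hides an absolute constant. In particular:*

*(a) If $B$ is known, the choice $H=\min\{T,\lceil\sqrt{BT/(m\Lambda)}+56B\Lambda\rceil\}$ gives*
$$\mathrm{Reg}_T=\mathcal O\big(C\log T\,\big[\sqrt{mB\Lambda T}+mB\Lambda^2+\epsilon T\big]\big).$$

*(b) The choice $H=\lceil\sqrt{T/(m\Lambda)}\rceil$ uses no information about the MDP. Whenever $T\ge56^2mB^2\Lambda^3$, it gives*
$$\mathrm{Reg}_T=\mathcal O\big(C\log T\,\big[B\sqrt{m\Lambda T}+\epsilon T\big]\big).$$

The next theorem shows that a factor exponential in the number of actions must multiply the leading term.

**Theorem 2.** *Let $\ell\ge1$, $q\ge2$ and $k\ge4$ be integers with $N:=q^\ell\ge16$. Let $A\ge\ell+2$, $B\ge3$ and $T\ge BkN(\ell q)^2$. There are a finite state space, a feature map of dimension $\ell(q-1)+2$, and a class of $N2^k$ deterministic policies with the following property. For every algorithm, some realizable MDP with $\mathrm{sp}(V^*)\le B$ satisfies*
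$$\mathbb E[\mathrm{Reg}_T]\ge\frac1{125}\sqrt{NkBT}.$$

Let $\mathfrak R_T$ be the minimax expected regret over realizable problems with $A$ actions, at most $m$ features, $|\Pi|\le M$ and $\mathrm{sp}(V^*)\le B$. The algorithm is given $\phi$, $\Pi$, $B$ and $T$.

**Corollary 1.** *Let $m\ge256$ and $B\ge3$, and suppose that $3\le A\le\sqrt m$ or $m\le A\le2^m$. Put $\kappa=\min\{A\log m,\,m\}$ and let $\log M\ge2\kappa$. For all sufficiently large $T$,*
$$\frac{e^{\kappa/12}}{180}\sqrt{BT\log M}\ \le\ \mathfrak R_T\ \le\ e^{\mathcal O(\kappa)}\sqrt{BT\log M}\,(\log T)^{3/2}.$$

**General parameterization:** Suppose that $\theta$ ranges over a Euclidean ball of radius $R_\Theta$ in $\mathbb R^d$ and that $\|\nabla_\theta\log\pi_\theta(a|s)\|_2\le G_1$. Then $\pi_{\theta'}(a|s)\le e\,\pi_\theta(a|s)$ whenever $\|\theta-\theta'\|_2\le1/G_1$. Taking $\Pi$ to be a $1/G_1$-net therefore multiplies the actor error by at most $e$. Theorem 1 applies with $\log|\Pi|\le d\log(1+2G_1R_\Theta)$.

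**Ergodic MDPs:** If all policies of a finite MDP mix in time $t_{\rm mix}$, we may take $B=\mathcal O(t_{\rm mix})$ (Wei et al., 2020). In the realizable case, the average regret then scales as $\sqrt{t_{\rm mix}/T}$ if the mixing time is known, and as $t_{\rm mix}/\sqrt T$ otherwise.

**Episodic MDPs:** Consider episodes of length $\tau$ with optimal values $V_j^*(s)=\zeta^\top\phi_j(s)$, and suppose that $\Pi$ contains a policy that is optimal at every state. Concatenate the episodes. Assumption 1 holds with $J^*=\mathbb E_\rho[V_1^*]/\tau$ and $V^*(s,j)=V^*_j(s)-(\tau-j+1)J^*$. This function has span at most $\tau$ and needs one extra feature. The leading regret term over $n$ episodes is thus $\tilde{\mathcal O}(m^{\mathcal O(A)}\tau\sqrt{n\log|\Pi|})$.

**Computation:** EAC enumerates $\mathcal H$, which is exponentially large in $m$. Some inefficiency is to be expected. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm exists for deterministic MDPs with linear optimal values and a constant number of actions (Kane et al., 2022).

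## 5 Proof Outline

### 5.1 Existence of a Reference Critic

At a fixed state $s$, the Bellman residual of a critic is
$$\min_a\{\eta+\zeta^\top\phi(s)-r(s,a)-\zeta^\top P\phi(s,a)\}.$$
This is a minimum of $A$ unknown affine functions of $\xi$. The following theorem handles all such functions at once.

**Theorem 3.** *Let $p$ be a finitely supported distribution on $\mathbb R^{m+1}$, and let $Q$ be the convex hull of its support. There is a point $\tilde\xi\in2Q-Q$ such that, for all affine functions $x_1,\dots,x_A$, the function $f=\min_ax_a$ satisfies*
$$f(\tilde\xi)\le C_0\,\mathbb E_{\xi\sim p}|f(\xi)|. \tag{3}$$

Both sides of (3) scale linearly with $f$. This is why the rate is $\sqrt T$ for every $A$.

For the first bound in $C_0$, we take $\tilde\xi=2w-\mathbb E_p[\xi]$, where $w$ is a support point at which polynomials of degree $A$ are controlled by their averages. If $f(\tilde\xi)>2\mathbb E_p|f|$, then every $x_a(w)$ exceeds half of $\mathbb E_p|x_a|$. All but one factor of $\prod_ax_a(w)$ can then be cancelled, so no root is taken.

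Convex duality turns (3) into the action rule. This step is in the spirit of exploration by optimisation (Lattimore and Szepesvári, 2020) and of kernel estimators for convex bandits (Bubeck et al., 2017).

**Lemma 1.** *Every distribution on $\mathcal H$ has a reference critic.*

### 5.2 Analysis of the Collected Reward

The next bound is deterministic. It holds whether or not the tested interval contains $J^*$.

**Lemma 2.** *Over any initial segment of the steps of $\mathrm{Test}(u,\Delta)$,*
$$\sum_t(u-6\Delta-r_t)\le R.$$

### 5.3 Analysis of the Optimal TD Error

Let $\mathcal F_t$ be the history up to and including $(s_t,a_t)$. Define
$$Y_t=V^*(s_{t+1})-V^*(s_t),\qquad D_t=V^*(s_{t+1})-PV^*(s_t,a_t),$$
$$\delta_t^*=r_t-J^*+Y_t=D_t-g(s_t,a_t).$$
Although $D_t$ can be as large as $B$, its variance is only $\mathcal O(B)$ per step on average. This effect is familiar from tabular analyses (Zhang and Ji, 2019). We need the following form of it.

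**Lemma 3.** *Consider $n$ consecutive steps that begin at a stopping time, and condition on the history at that time.*

*(a) We have $\mathbb E\sum_tD_t^2\le B^2+2Bn$.*

*(b) Let $w_t\in[0,2]$ be $\mathcal F_t$-measurable, let $0<\lambda\le1/(36B)$, and let $L>0$. With probability at least $1-e^{-L}$,*
$$\sum_tw_t\delta_t^*\le54\lambda Bn+B+L/\lambda .$$

### 5.4 Analysis of the Test Subroutine

The tests are reliable down to the resolution
$$\Delta^*=C\,(2\epsilon+5B/H),$$
which the algorithm does not need to know.

**Lemma 4.** *Under the conditions of Theorem 1, the following holds with probability at least $1-1/T$ for every test with $\Delta\ge\Delta^*$.*

*(a) If $J^*\in[u-\Delta,u]$, the test does not reject.*

*(b) If the test accepts, then $J^*\ge u-9\Delta$.*

Lemma 4 keeps $u$ above $J^*-\mathcal O(\Delta^*)$ and limits the number of tests. Lemma 2 bounds the cost of each test. Together they give regret $\mathcal O((R+\Delta^*T)\log T)$, which is Theorem 1.

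## 6 Conclusions

An actor that represents an optimal policy and a linear critic that represents its value are enough for order-optimal regret on one trajectory. For $3\le A\le\sqrt m$ and large $T$, the minimax regret is $m^{\Theta(A)}\sqrt{BT\log|\Pi|}$ up to logarithmic factors. We have not determined the constant in the exponent. For fixed $A\ge3$, our bounds place the power of $m$ between $(A-2)/2$ and $2A+1$. It also remains open whether the approximation errors can be measured in mean square, and which optimization oracles would suffice to implement the method.

## Impact Statement

This is a theoretical study of the statistical limits of reinforcement learning. It involves no data or deployed system.

## A Proof of Theorem 3

We use two classical results.

- **Auerbach's lemma** (see Lindenstrauss and Tzafriri, 1977). Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
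- **The Rogers–Shephard inequality** (1957). Every convex body $U\subset\mathbb R^n$ satisfies $\mathrm{vol}(U-U)\le\binom{2n}{n}\mathrm{vol}(U)\le4^n\mathrm{vol}(U)$.

Expectations in this section are under $p$, and we write $e_f=\mathbb E|f|$. We construct one point for each term in the definition of $C_0$. Neither construction depends on $f$.

### A.1 The bound $(2(m+2)^2)^A$

Let $\mathcal G$ be a linear space of functions on the support of $p$, with the norm $\mathbb E|\cdot|$. Take an Auerbach basis $(\psi_i)$ and set $\sigma_{\mathcal G}=\sum_i|\psi_i|$. Then
$$\mathbb E\sigma_{\mathcal G}=\dim\mathcal G,\qquad|\psi(\xi)|\le\sigma_{\mathcal G}(\xi)\,\mathbb E|\psi|\quad\forall\psi\in\mathcal G. \tag{4}$$
This is a sensitivity bound in the sense of Langberg and Schulman (2010).

Apply (4) first to the affine functions, and call the resulting function $\sigma_1$. We have $\mathbb E\sigma_1\le m+2$. Since constants are affine, $\sigma_1\ge1$.

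Apply (4) next to the functions $\psi/\sigma_1^{A-1}$, where $\psi$ is a polynomial of degree at most $A$. The resulting function $\sigma_2$ is positive, and $\mathbb E\sigma_2\le\binom{m+1+A}{A}\le(m+2)^A$.

By Jensen's inequality, $\mathbb E\log(\sigma_1^{A-1}\sigma_2)\le(2A-1)\log(m+2)$. So some support point $w$ has $\sigma_1(w)^{A-1}\sigma_2(w)\le(m+2)^{2A-1}$. Every polynomial $\psi$ of degree at most $A$ therefore satisfies
$$|\psi(w)|\le(m+2)^{2A-1}\,\mathbb E\big[|\psi|/\sigma_1^{A-1}\big]. \tag{5}$$
Set $\tilde\xi=2w-\mathbb E[\xi]\in2Q-Q$.

Fix $x_1,\dots,x_A$ and write $\nu_a=\mathbb E|x_a|$. We may assume that $f(\tilde\xi)>2e_f$, since otherwise (3) holds. From $x_a\ge-|f|$ we get $x_a\ge|x_a|-2|f|$. Thus, for every $a$,
$$2x_a(w)=x_a(\tilde\xi)+\mathbb Ex_a>2e_f+\nu_a-2e_f=\nu_a. \tag{6}$$
In particular $x_a(w)>0$. Since $w$ is a support point, it follows that $\nu_a>0$.

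Relabel the actions so that $\nu_1$ is the smallest. At any support point, let $b$ attain the minimum in $f$. By (4), at that point,
$$\prod_a|x_a|\le|f|\,\sigma_1^{A-1}\prod_{a\ne b}\nu_a\le|f|\,\sigma_1^{A-1}\prod_{a\ne1}\nu_a .$$
Applying (5) to $\psi=\prod_ax_a$ gives
$$\prod_ax_a(w)\le(m+2)^{2A-1}\,e_f\prod_{a\ne1}\nu_a .$$
Using (6) for each $a\neq1$, we obtain $x_1(w)\le2^{A-1}(m+2)^{2A-1}e_f$. Since $\mathbb Ex_1\ge-e_f$,
$$f(\tilde\xi)\le x_1(\tilde\xi)=2x_1(w)-\mathbb Ex_1\le\big(2^A(m+2)^{2A-1}+1\big)e_f\le(2(m+2)^2)^Ae_f .$$

### A.2 The bound $20^{m+2}$

This part uses only the concavity of $f$. Work in the affine hull of the support, with the origin at $\mathbb E[\xi]$. Let $n\le m+1$ be its dimension. If $n=0$, take $\tilde\xi$ to be the single support point.

Otherwise, put $\mu=5^{-n}/2$ and consider the zonoid trimmed region (Koshevoy and Mosler, 1997)
$$U=\big\{\mathbb E[\omega(\xi)\,\xi]:\ 0\le\omega\le1/\mu,\ \mathbb E\omega=1\big\}\subseteq Q .$$
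This set is compact and convex. It has $0$ in its interior, because $\omega$ may be $1$ plus any small linear function and the covariance of $p$ is nonsingular. By concavity,
$$f(z)\ge-e_f/\mu\qquad\forall z\in U. \tag{7}$$

Every linear functional $\psi$ satisfies $\Pr\{\psi(\xi)>\max_U\psi\}<\mu$. Otherwise, the normalized indicator of this event would be an admissible $\omega$, and it would give a point of $U$ above the maximum.

Let $|\cdot|_U$ be the norm with unit ball $U-U\supseteq U$. Its dual unit sphere has a $\frac12$-net of at most $5^n$ functionals. Each of them is at most $1$ on $U$, and $|\xi|_U$ is at most twice their maximum at $\xi$. A union bound gives $\Pr\{|\xi|_U\le2\}\ge\frac12$.

If $|\xi|_U\le2$, then $2\xi-U\subseteq5(U-U)$. By the Rogers–Shephard inequality, a uniform point of $5(U-U)$ falls in $2\xi-U$ with probability at least $20^{-n}$. By averaging, there is a point $\tilde\xi$ such that
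$$\Pr\{2\xi-\tilde\xi\in U\}\ge20^{-n}/2 .$$
In particular, $\tilde\xi\in2Q-Q$.

On this event, $\xi$ is the midpoint of $\tilde\xi$ and a point of $U$. Concavity and (7) give $f(\xi)\ge\frac12(f(\tilde\xi)-e_f/\mu)$. Hence $e_f\ge\frac14 20^{-n}(f(\tilde\xi)-e_f/\mu)$, and so
$$f(\tilde\xi)\le(4\cdot20^n+2\cdot5^n)e_f\le20^{m+2}e_f.\qquad\blacksquare$$

## B Proof of Lemma 1

Let $\tilde\xi$ be the point given by Theorem 3 for the law of $\xi_h$ under $p$. Fix a state $s$, and suppose that (2) is infeasible for every action.

For each $a$, consider the vectors $C\,\mathbb E_p[c(h)(1,\xi_h)]$ with $-1\le c(h)\le\pi_h(a|s)$. They form a compact convex set that does not contain $(1,\tilde\xi)$. Strict separation gives an affine function $x_a$ such that
$$x_a(\tilde\xi)>\max_c\ C\,\mathbb E_p[c(h)x_a(\xi_h)]=C\,\mathbb E_p\big[\pi_h(a|s)\,x_a^+(\xi_h)+x_a^-(\xi_h)\big]\ge0 .$$
Here $x^\pm=\max\{\pm x,0\}$. Rescale so that $x_a(\tilde\xi)=1$, and let $f=\min_ax_a$.

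For every $h$, we have $f^+\le\sum_a\pi_h(a|s)x_a^+$ and $f^-\le\sum_ax_a^-$. Summing the displayed inequality over $a$ therefore gives $\mathbb E_p|f(\xi_h)|<A/C=1/C_0$. Since $f(\tilde\xi)=1$, this contradicts (3). $\blacksquare$

## C Proof of Lemma 2

**The number of cuts.** The set $Z$ is always a symmetric convex body. It always contains the unit ball, because $|\zeta^\top y(h)|\le H\|\zeta\|$.

Consider a cut in direction $y$, and let $w=\max_{\zeta\in Z}\zeta^\top y>10mH$. Let $v$ be the $(m-1)$-dimensional volume of $Z\cap y^\perp$, divided by $\|y\|_2$. By the Brunn–Minkowski inequality, the central section of a symmetric convex body is the largest of its parallel sections. The retained slab thus has volume at most $10Hv$. Before the cut, $Z$ contains a double cone over the central section, of volume $2wv/m>20Hv$.

Each cut therefore at least halves the volume. The initial volume is $H^m$ times that of the unit ball, so a test makes at most $m\log_2H$ cuts.

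**An epoch without a cut.** Let $S_k$ be the total weight at the start of epoch $k$. Every $h$ of positive weight has $\zeta_h\in Z$ and $\eta_h\in[0,1]$. If no cut occurs, then
$$|X(h)|\le H+|\zeta_h^\top y(h)|\le11mH,$$
so clipping is inactive for these $h$. Since $\delta_t$ is affine, (2) gives
$$\frac{S_{k+1}}{S_k}=e^{\beta H\Delta/C}\Big(1+\frac\beta C\sum_t\delta_t(\tilde\xi)\Big).$$

Because $\tilde\xi\in2Q-Q$, we have $\tilde\eta\ge u-2\Delta$ and $\|\tilde\zeta\|\le3\Delta H$. The feature terms telescope, so $\sum_t\delta_t(\tilde\xi)\le\sum_t(r_t-u+5\Delta)$. Using $\log(1+z)\le z$, we obtain
$$\sum_{t\in\text{epoch }k}(u-6\Delta-r_t)\le\frac C\beta\log\frac{S_k}{S_{k+1}}. \tag{8}$$

**An epoch with a cut.** In every epoch, $S_{k+1}\le\frac32e^{1/22}S_k\le2S_k$, and the left side of (8) is at most $H$. Also $H\le(1-\log2)C/\beta$. So, for an epoch with a cut that does not reject, (8) holds after $C/\beta$ is added to its right side.

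**Summation.** The last epoch of the segment, complete or not, contributes at most $H\le C/\beta$. The total weight at its start is at least $e^{-\iota}$. Telescoping over the earlier epochs and using (1) gives
$$\sum_t(u-6\Delta-r_t)\le\frac C\beta\big(\log|\mathcal H|+\iota+m\log_2H+1\big)\le\frac{2C\Lambda}\beta\le R.\qquad\blacksquare$$

## D Proof of Lemma 3

Shift $V^*$ so that it takes values in $[-B,0]$, and put $b_t=-V^*(s_t)/B\in[0,1]$. Then
$$Y_t^2=V^*(s_{t+1})^2-V^*(s_t)^2+2Bb_tY_t .$$
Summing and using $Y_t\le\delta^*_t+1$ gives
$$\sum_tY_t^2\le B^2+2Bn+2B\sum_tb_t\delta_t^*. \tag{9}$$
We have $\mathbb E[\delta_t^*|\mathcal F_t]\le0$ and $\mathbb E[D_t^2|\mathcal F_t]\le\mathbb E[Y_t^2|\mathcal F_t]$. Taking expectations in (9) proves (a).

For (b), combine (9) with $(\delta_t^*)^2\le2+2Y_t^2$ and $B\ge1$ to get
$$\sum_t(\delta_t^*)^2\le6Bn+2B^2+4B\sum_tb_t\delta_t^*. \tag{10}$$

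Let $z_t=\lambda(w_t+36\lambda Bb_t)\delta_t^*$. The factor in parentheses lies in $[0,3]$, and $|\delta_t^*|\le2B$. Hence $|z_t|\le1/6$ and $\mathbb E[z_t|\mathcal F_t]\le0$.

Since $e^{z-z^2}\le1+z$ for $z\ge-\frac12$, we have $\mathbb E\exp\big(\sum_t(z_t-z_t^2)\big)\le1$. By Markov's inequality, $\sum_tz_t\le\sum_tz_t^2+L$ with probability at least $1-e^{-L}$. Dividing by $\lambda$ and applying (10),
$$\sum_tw_t\delta_t^*+36\lambda B\sum_tb_t\delta_t^*\le54\lambda Bn+18\lambda B^2+36\lambda B\sum_tb_t\delta_t^*+\frac L\lambda .$$
The sums containing $b_t$ cancel, and $18\lambda B^2\le B$. $\blacksquare$

## E Proof of Lemma 4

For the analysis, let the algorithm continue past time $T$. At most $T$ tests and $T$ epochs begin before time $T$. Fix a test with $\Delta\ge\Delta^*$, and condition on the history at its start. Put $\bar\epsilon=\epsilon+2/H$. Since $\Delta^*\le\Delta\le1$, we have $\bar\epsilon\le1$.

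**A nearly correct hypothesis.** Suppose that $J^*\in[u-\Delta,u]$. Taking $\zeta=0$ shows that $\epsilon_{\rm app}\le B$. A minimizer in the definition of $\epsilon_{\rm app}$ thus has norm at most $2B\le\Delta H$. So $\mathcal H$ contains a hypothesis $h^\circ=(\pi^\circ,\xi^\circ)$, with $\xi^\circ=(\eta^\circ,\zeta^\circ)$, such that $\pi^\circ$ attains $\epsilon_{\rm act}$ and
$$|\eta^\circ-J^*|\le1/H,\qquad\mathrm{sp}(V^*-\zeta^{\circ\top}\phi)\le\epsilon_{\rm app}+1/H. \tag{11}$$

**No cut removes it.** Fix an epoch, a hypothesis $h$ and a sign. Apply Lemma 3(b) with $n=H$, $w_t=1\pm c_t(h)$, $\lambda=1/(54B)$ and $L=\Lambda$. Since $Y_t\le\delta^*_t+1$ and $|\sum_tY_t|\le B$,
$$\pm\sum_tc_t(h)Y_t=\sum_tw_tY_t-\sum_tY_t\le\sum_tw_t\delta_t^*+2H+B\le3H+56B\Lambda\le4H .$$
By (1), this holds for all $h$ and both signs, except with probability $2|\mathcal H|e^{-\Lambda}\le2e^{-\iota}$. When it holds, (11) gives $|\zeta^{\circ\top}y(h)|\le4H+\bar\epsilon H\le5H$ for every $h$. A cut in this epoch then keeps $\zeta^\circ$ in $Z$.

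**Its weight stays large.** Write $c_t=c_t(h^\circ)$. By (2) and $g\ge0$,
$$c_t\,g(s_t,a_t)\le\pi^\circ(a_t|s_t)\,g(s_t,a_t)\le\epsilon_{\rm act}.$$
By (11), $|\delta_t(\xi^\circ)-\delta_t^*|\le\epsilon_{\rm app}+2/H$. Therefore, in each epoch,
$$\beta X(h^\circ)\ge z:=\beta\Big(\sum_tc_tD_t-\bar\epsilon H\Big).$$
Given the history at the start of the epoch, $\sum_tc_tD_t$ has mean zero. By Lemma 3(a), its second moment is at most $3BH$.

For every real $z$, we have $(1+\mathrm{clip}(z))^{-1}\le1-z+2z^2$. For $|z|\le\frac12$, this follows from $(1+z)^{-1}=1-z+z^2/(1+z)$. For $z<-\frac12$, the left side is $2$ and the right side is larger. For $z>\frac12$, the left side is $\frac23$ and the right side exceeds $1$.

Since $\mathrm{clip}$ is monotone and $\beta H\le1/22$, the conditional expectation satisfies
$$\begin{aligned}\mathbb E\Big[\frac1{1+\mathrm{clip}(\beta X(h^\circ))}\Big]&\le1+\beta H\bar\epsilon+2\beta^2(3BH+\bar\epsilon^2H^2)\\&\le1+\beta H\Big(2\bar\epsilon+\frac BH\Big)\le1+\frac{\beta H\Delta^*}{C}\le e^{\beta H\Delta/C}.\end{aligned}$$

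Consider the running product of the factors that line 4 applies to $h^\circ$. Its reciprocal is a nonnegative supermartingale that starts at $1$. By the maximal inequality, the product never falls below $e^{-\iota}$, except with probability $e^{-\iota}$. As long as no cut removes $h^\circ$, this product equals $W(h^\circ)$. The test then does not reject, which proves (a).

**Acceptance.** We no longer assume that $J^*\in[u-\Delta,u]$. Apply Lemma 3(b) to the $n=R/\Delta$ steps that follow the start of the test, with $w_t=1$, $\lambda=1/H$ and $L=\iota$. Since $C\ge11$, we have $54B/H\le\Delta^*\le\Delta$. Thus, except with probability $e^{-\iota}$,
$$\sum_t(r_t-J^*)\le\sum_t\delta_t^*+B\le\frac{54Bn}H+2B+H\iota\le2R .$$
An accepted test lasts exactly $n$ steps, and Lemma 2 gives $\sum_tr_t\ge(u-6\Delta)n-R$. Combining the two bounds and dividing by $n$ proves (b).

A union bound over tests and epochs gives a total failure probability of at most $4Te^{-\iota}=1/T$. $\blacksquare$

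## F Proof of Theorem 1

If $\Delta^*>1$, the claim follows from $\mathrm{Reg}_T\le T$. Assume that $\Delta^*\le1$, and work on the event of Lemma 4. A *run* is the period from one execution of line 1 of Algorithm 1 to the next. We call $\Delta$ the *scale*.

**No run ends at a scale $\Delta\ge\Delta^*$.** A run starts with $u=1\ge J^*$. Suppose that $u\ge J^*$ and that a test at such a scale rejects. By Lemma 4(a), $J^*<u-\Delta$, so the new value of $u$ satisfies $u>J^*\ge0$. By induction, $u\ge J^*$ throughout these scales.

When the scale $\Delta$ is entered, $u\le J^*+18\Delta$. This is clear for $\Delta=1$. Otherwise, it follows from Lemma 4(b) applied to the test accepted at scale $2\Delta$. Since $u>J^*$ after each rejection, there are fewer than $18$ rejections at scale $\Delta$. Neither restart condition is met.

**The regret of one test.** Within a run, $u$ decreases by at most $18\Delta$ at each scale. The dyadic scales below $\Delta^*$ sum to less than $2\Delta^*$. Hence $u\ge J^*-36\Delta^*$ at all times. By Lemma 2, a test that uses $n\le R/\Delta$ steps has regret at most
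$$36\Delta^*n+6\Delta n+R\le36\Delta^*n+7R .$$

**The number of tests.** A run has at most $18$ tests per scale. It has at most $1+\log_2T$ scales, since an acceptance at scale $\Delta$ takes $R/\Delta\ge2/\Delta$ steps.

Every completed run reaches a scale below $\Delta^*$. It thus contains an accepted test at a scale below $2\Delta^*$, which takes more than $R/(2\Delta^*)$ steps. So there are at most $1+2\Delta^*T/R$ runs. It follows that
$$\mathrm{Reg}_T\le36\Delta^*T+126\,(1+\log_2T)(R+2\Delta^*T).$$

Substituting $R=\mathcal O(mC\Lambda H)$ and $\Delta^*=C(2\epsilon+5B/H)$ gives the main bound. Parts (a) and (b) follow by substituting $H$. If the minimum in (a) equals $T$, the stated bound already follows from $\mathrm{Reg}_T\le T$. $\blacksquare$

## G Proof of Theorem 2

Set
$$b=\lfloor B/3\rfloor,\qquad n=\Big\lceil\frac T{b+1}\Big\rceil,\qquad n_0=\Big\lceil\frac{4n}N\Big\rceil,\qquad\varepsilon=\sqrt{\frac k{16n_0}} .$$
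The condition on $T$ gives $n\ge kN(\ell q)^2$. Hence $4n/N\le n_0\le5n/N$ and $\varepsilon\le1/(8\ell q)$.

**The instances.** An instance is indexed by a target $z^*\in\mathbb Z_q^\ell$ and a vector $v\in\{0,1\}^k$. Time is divided into rounds of $b+1$ steps. A round starts in a state $(z,x)$, where $z\in\mathbb Z_q^\ell$ is the current location and $x\in\{0,1\}^k$ is drawn uniformly afresh. The first location is $0$.

The first step of a round pays $\frac12$, and the action has one of two effects.

- An action $i\le\ell$ is a *move*. It adds $1$ modulo $q$ to coordinate $i$ of the location, and its outcome is $o=0$.
- Action $\ell+1$ *bets* on the sign $+1$, and the remaining actions bet on $-1$. The location stays the same. A label $y\in\{\pm1\}$ is drawn with mean $2\varepsilon(-1)^{v\cdot x}$ if $z=z^*$, and with mean $0$ otherwise. The outcome $o$ is the product of $y$ and the chosen sign.

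Let $z'$ be the resulting location. The process passes through the states $(z',o,j)$ for $j=b,\dots,1$, regardless of the actions. Each of these states pays $(1+o)/2$. The next round then starts at $z'$.

**Realizability.** Let $\mathrm{dist}(z)=\sum_i\big((z_i^*-z_i)\bmod q\big)$ and $\gamma=b\varepsilon/(b+1)$. Define
$$J^*=\tfrac12+\gamma,\qquad V^*(z,x)=-b\varepsilon\,\mathrm{dist}(z),\qquad V^*(z,o,j)=-b\varepsilon\,\mathrm{dist}(z)+j\Big(\frac o2-\gamma\Big).$$

At the states $(z,o,j)$, every gap is zero. At $(z,x)$, a move to $z'$ has gap $b\varepsilon\,(1+\mathrm{dist}(z')-\mathrm{dist}(z))\ge0$. This gap is zero when the moved coordinate differed from the target. A bet has gap $b\,(\varepsilon-\mathbb E[o]/2)\ge0$. This gap is zero when $z=z^*$ and the sign is $(-1)^{v\cdot x}$.

Assumption 1 therefore holds, and
$$\mathrm{sp}(V^*)\le b\varepsilon\ell q+b+b\gamma\le3b\le B .$$

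Take as features the indicators $\mathbf 1\{z_i=c\}$ for $i\le\ell$ and $c\ne0$, together with $j$ and $jo$. The last two are set to zero at the states $(z,x)$. Up to a constant, $V^*$ is linear in these $\ell(q-1)+2$ features. Let $\Pi$ contain one deterministic zero-gap policy for each pair $(z^*,v)$. Then every instance is realizable.

**Regret in terms of visits.** Let $n_z$ be the number of the first $n$ rounds that start at $z$. Only a round at $z^*$ can have expected reward above $\frac12$ per step, and its total excess is at most $b\varepsilon$. Since $\gamma T\ge b\varepsilon(n-1)$,
$$\mathbb E[\mathrm{Reg}_T]\ge b\varepsilon\,\big(n-1-\mathbb E[n_{z^*}]\big). \tag{12}$$

**Change of measure.** Let $\mathbb P_0$ be the law of the interaction when all labels have mean zero. Choose $z^*$ with $\mathbb E_0[n_{z^*}]\le n/N$. By Markov's inequality, $\mathbb P_0(n_{z^*}>n_0)\le\frac14$. Let $\mathbb P$ be the law for this $z^*$ and a uniformly random $v$.

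Generate the process from an i.i.d. list of pairs $(x,y)$ at each location, using one pair per round started there. The event $\{n_{z^*}>n_0\}$ is determined by the first $n_0$ pairs at $z^*$, the lists at the other locations, and the algorithm's randomness. The last two are independent of the first and have the same law under $\mathbb P$ and $\mathbb P_0$.

For fixed $v$, the likelihood ratio of the first $n_0$ pairs at $z^*$ is
$$L_v=\prod_{i\le n_0}\big(1+2\varepsilon y_i(-1)^{v\cdot x_i}\big).$$
Distinct parities are orthogonal, so $\mathbb E_0[L_vL_{v'}]=1$ for $v\neq v'$. Also $\mathbb E_0[L_v^2]=(1+4\varepsilon^2)^{n_0}\le e^{k/4}$. Hence
$$\mathbb E_0\Big[\Big(2^{-k}\sum_vL_v-1\Big)^2\Big]\le2^{-k}e^{k/4}\le\frac14 .$$
By the Cauchy–Schwarz inequality, the two laws of these pairs are within $\frac14$ in total variation. Thus $\mathbb P(n_{z^*}>n_0)\le\frac12$, and
$$\mathbb E[n_{z^*}]\le\frac{n+n_0}2\le\frac{21n}{32}.$$

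Since $n\ge16$, (12) shows that the regret averaged over $v$ is at least $b\varepsilon n/4$. Finally, $\varepsilon^2\ge kN/(80n)$ and $b^2n\ge bT/2\ge BT/12$. Some $v$ therefore gives
$$\mathbb E[\mathrm{Reg}_T]\ge\frac14\sqrt{\frac{NkBT}{960}}\ge\frac1{125}\sqrt{NkBT}.\qquad\blacksquare$$

## H Proof of Corollary 1

In both ranges of $A$, we have $mC\le e^{\mathcal O(\kappa)}$ and $\Lambda=\mathcal O(m\log M\log T)$. The upper bound follows from Theorem 1(a). The term $mB\Lambda^2$ is dominated for large $T$, and the failure event adds at most $1$ to the expected regret.

For the lower bound, choose the parameters of Theorem 2 as follows.

- If $3\le A\le\sqrt m$, then $\kappa=A\log m$. Take $\ell=A-2$ and $q=1+\lfloor(m-2)/\ell\rfloor$. Then $\sqrt m\le q\le m$ and $\ell\ge A/3$.
- If $m\le A\le 2^m$, then $\kappa=m$. Take $\ell=m-2$ and $q=2$.

In both cases, $\ell(q-1)+2\le m$, $N\ge16$, and $e^{\kappa/6}\le N\le e^\kappa\le\sqrt M$. Take $k=\lfloor\frac12\log_2M\rfloor$. Then $N2^k\le M$ and $k\ge\max\{4,\frac12\log M\}$. Theorem 2 gives the claim, since $125\sqrt2\le180$. $\blacksquare$
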